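# Optimal Asymptotic Regularity of W-Mappings with Monotone Weights: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

Let $W$ be the infinite W-mapping generated by one nonexpansive self-mapping $T$ of a bounded closed convex subset of a Banach space, with nondecreasing weights $t_k\in(0,1)$ whose products $\Lambda_k=t_1\cdots t_k$ tend to zero. Under the customary restriction $t_k\le b<1$, the iterates $x_n=W^nx_0$ have worst-case residual of order $n^{-1/2}$. We prove that $\|x_n-Tx_n\|=O(1/n)$ for all spaces and all such $T$ if and only if $\sum_{j\le k}\Lambda_j^2=O(k\Lambda_k^2)$. The same condition characterizes the optimal rate $\|x_n-x_{n+1}\|=O(1/n)$, whereas for affine mappings this rate is characterized by $\sum_{j\le k}\Lambda_j=O(k\Lambda_k)$. For $t_k=1-\alpha/k$ with $0<\alpha<1$, the rate therefore always holds for affine mappings, but it holds for all nonexpansive mappings exactly when $\alpha<1/2$. We also obtain a linear residual bound for countable common fixed point problems in Hilbert spaces. Throughout, $n$ counts applications of $W$, not evaluations of $T$.

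## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Banach space $X$, and write $F(T)$ for the fixed point set of a mapping $T$. Given nonexpansive mappings $T_k:C\to C$ and weights $t_k\in(0,1)$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=t_kT_kU_{n,k+1}+(1-t_k)I,\qquad Wx=\lim_{n\to\infty}U_{n,1}x. \tag{1.1}$$

Finite nested mappings of this kind go back to Kuhfittig [1]. Shimoji and Takahashi [2] studied the infinite W-mapping under the assumption $t_k\le b<1$, and it has become a standard component of iterative methods. For instance, Joomwong [3] proved strong convergence in Hilbert spaces of a scheme

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nU_{n,1}P_C(y_n-\lambda_nAy_n),$$

in which $f$ is a contraction, $A$ is inverse-strongly monotone, and $y_n$ involves the resolvent of a mixed equilibrium problem. Recently, Sulaver [4] showed that in Hilbert spaces the limit (1.1) exists for all families with a common fixed point exactly when $t_1\cdots t_k\to0$. That paper also gives rates for a viscosity scheme under Hölder error bounds.

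We ask how much the weights can improve $W$ when no error bound and no geometric property of $X$ is available. We take $T_k=T$ for all $k$ and consider

$$x_{n+1}=Wx_n. \tag{1.2}$$

The Krasnosel'skii–Mann and Ishikawa iterations with constant parameters are the versions of (1.2) of depth one and two.

In 1996, Baillon and Bruck [5] proved that the iterates of an averaged mapping of a bounded convex set satisfy $\|x_n-x_{n+1}\|=O(n^{-1/2})$; see also [6]. This applies to $W$. If $t_k\le b<1$, the order is attained by the plane rotation through the angle $n^{-1/2}$. Bravo and Cominetti [7] found the sharp constant for the Krasnosel'skii–Mann iteration by recursive optimal transport. There, affine and nonlinear mappings have different constants but the same order. The order $1/n$ is reached by Halpern's iteration [8, 9], which changes its parameters at each step and retains an anchor.

On the linear side, a power-bounded operator $W$ with $\|W^{n+1}-W^n\|=O(1/n)$ is called a Ritt operator. Dungey [10] studied the probabilities $(p_k)$ for which $\sum p_kT^k$ is Ritt for every power-bounded linear $T$. The basic example is $I-(I-T)^\alpha$ with $0<\alpha<1$. This theory was developed further in [11, 12]. Nonlinear fractional powers have been constructed in other ways, through second-order equations [13, 14] and averages of orbits [15].

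Our standing assumption is

$$0<t_1\le t_2\le\cdots<1,\qquad \Lambda_k:=t_1\cdots t_k\longrightarrow0. \tag{1.3}$$

For $p=1,2$, consider the condition

$$\sum_{j=1}^k\Lambda_j^p=O(k\Lambda_k^p). \tag{$W_p$}$$

We prove that (1.2) has the rate $1/n$ for all nonexpansive self-mappings of bounded closed convex sets exactly under $(W_2)$ (Theorem 3.1). For affine mappings, the criterion for $\|x_n-x_{n+1}\|=O(1/n)$ is $(W_1)$ (Theorem 3.2). Thus one explicit formula turns every such $T$ into a nonexpansive mapping that has the same fixed points and satisfies the Ritt estimate. On the other hand, for weights between the two conditions, affine mappings do not predict even the order of the nonlinear rate. Corollary 3.4 returns to the problem considered in [3].

These results concern the mapping $W$ itself. Truncating it at depth $k$ causes an error of at most $\Lambda_k\operatorname{diam}C$, and we claim no saving over Halpern's iteration in evaluations of $T$.

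The extremal mapping in Lemma 2.5 adapts the construction of [7]. The concave barrier in the sufficiency proof follows an idea of Ishii and Lions [16]. The necessity proof shows that all Markov couplings of a certain renewal chain are inefficient; for a related phenomenon for diffusions, see [17].

## 2. Preliminaries

Assume (1.3). Put

$$h_k=1-t_k,\qquad \Lambda_0=1,\qquad z_k=1/\Lambda_k,\qquad \mu_k=\Lambda_1+\cdots+\Lambda_k,\qquad \mu_0=0.$$

Note that $z_k<z_{k+1}\le z_k/t_1$. The constants implied by $\lesssim$ and $\asymp$ depend only on the weights.

Unless stated otherwise, $C$ is bounded and $T:C\to C$ is nonexpansive. An unbounded $C$ containing a fixed point $x^*$ can be replaced by its intersection with the closed ball of center $x^*$ and radius $\|x_0-x^*\|$.

For $n'\ge n\ge k$ we have $\|U_{n,k}x-U_{n',k}x\|\le(\Lambda_n/\Lambda_{k-1})\operatorname{diam}C$. Hence the nonexpansive limits $U_k=\lim_nU_{n,k}$ exist, $W=U_1$, and

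$$U_kx=h_kx+t_kTU_{k+1}x. \tag{2.1}$$

By the same estimate, $(U_kx)_k$ is the only sequence in $C$ satisfying this recursion.

The first lemma is a standard fact of Bari–Stechkin type.

**Lemma 2.1.** *Condition $(W_p)$ holds if and only if there is $\alpha\in(0,1/p)$ such that $z_k/z_j\lesssim(k/j)^\alpha$ for $1\le j\le k$. In particular, $(W_2)$ implies $(W_1)$, and $(W_1)$ implies $kh_k\lesssim1$.*

*Proof.* Let $s_k=\sum_{j=1}^k\Lambda_j^p\le Kk\Lambda_k^p$ with $K>1$. Then $s_{k-1}\le(1-1/(Kk))s_k$, so
$$j\Lambda_j^p\le s_j\lesssim(j/k)^{1/K}k\Lambda_k^p.$$
This is the required estimate. The converse follows by summation. Finally, $\exp(\lfloor k/2\rfloor h_k)\le z_k/z_{\lceil k/2\rceil}\lesssim1$. □

Let $\xi,\xi_1,\xi_2,\dots$ be independent nonnegative integer random variables with $P(\xi\ge k)=\Lambda_k$, and put $S_n=\xi_1+\cdots+\xi_n$. We write $d_{TV}$ for the total variation distance between laws.

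**Lemma 2.2.** *We have $d_{TV}(S_n,S_{n+1})=O(1/n)$ if and only if $(W_1)$ holds.*

*Proof.* Assume $(W_1)$ and let $n\ge2$. Condition on the first index at which $\max_{i\le n}\xi_i$ is attained, and on the other $n-1$ summands. Let $k_0$ be the largest of these others. The remaining summand has the law of $\xi$ given $\xi\ge k$, where $k\in\{k_0,k_0+1\}$.

This law is nonincreasing on $[k,\infty)$. Shifting it by $j$ therefore changes it in total variation by $1-\Lambda_{k+j}/\Lambda_k\le\min(1,jh_{k+1})$. By Lemma 2.1, the average of this bound over $j=\xi_{n+1}$ is $\lesssim\mu_{k+1}/(k+1)\lesssim\Lambda_{k_0+1}$. Realize $\xi_i=\max\{k:\Lambda_k\ge u_i\}$ with independent $u_i$ uniform on $(0,1)$. Then $\Lambda_{k_0+1}$ is at most the second smallest of $u_1,\dots,u_n$, whose mean is $2/(n+1)$.

Conversely, suppose that $d_{TV}(S_n,S_{n+1})\le K/n$ with $K\ge1$. Put $\varepsilon=1/(8K)$, $n=\lceil\varepsilon z_k\rceil$ and $n'=n+\lceil\varepsilon n\rceil$. For large $k$ we have $d_{TV}(S_n,S_{n'})\le1/4$ and $P(\max_{i\le n}\xi_i\ge k)\le1/4$. The variables $\min(\xi_i,k)$ have mean $\mu_k$ and variance at most $k\mu_k$.

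If $z_k\mu_k/k\to\infty$ along a subsequence, apply Chebyshev's inequality to the truncated sums. The level $(n+n')\mu_k/2$ is then exceeded by $S_{n'}$ with probability $1-o(1)$, and by $S_n$ with probability at most $1/4+o(1)$. This is a contradiction. □

For $0\le a\le a'$, put $q=1-t_{a+1}/t_{a'+1}\in[0,h_1]$. By (2.1),
$$U_{a+1}x=qx+(1-q)\big(h_{a'+1}x+t_{a'+1}TU_{a+2}x\big).$$
Consequently,

$$\begin{aligned}\|U_{a+1}x-U_{a'+1}x'\|\le{}& q\|x-U_{a'+1}x'\|+(1-q)h_{a'+1}\|x-x'\|\\&+t_{a+1}\|U_{a+2}x-U_{a'+2}x'\|.\end{aligned} \tag{2.2}$$

Consider the chain that moves from $(a,a')$ to $(0,a')$, stops, or moves to $(a+1,a'+1)$, with these three coefficients as probabilities. Apart from moves of the first kind, its second entry advances with probability $t_{a'+1}$, and otherwise the chain stops. Hence it stops almost surely. Start it at $(0,k)$, and let $N_k$ count its visits to pairs with first entry $0$, including the initial visit.

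**Lemma 2.3.** (a) *If $\varepsilon=\|x-Wx\|$ and $0\le a\le a'$, then*
$$\|U_{a+1}x-U_{a'+1}x\|\le\varepsilon(z_{a'}-z_a),\qquad\|x-U_{a+1}x\|\le\varepsilon z_a,\qquad\|x-Tx\|\le2\varepsilon/t_1.$$
*In particular, $F(W)=F(T)$.*

(b) *Under $(W_2)$, there is $p\in(2,3)$ such that $EN_k=z_k$ and $EN_k^p\lesssim z_k^p$ for all $k\ge1$.*

*Proof.* (a) Let $e(a,a')$ be the left side of the first inequality minus its right side. Use (2.2) with $x'=x$, the bound $\|x-U_{a'+1}x\|\le\varepsilon+\|U_1x-U_{a'+1}x\|$, and the identity
$$z_{a'}-z_a=qz_{a'}+t_{a+1}(z_{a'+1}-z_{a+1}).$$
They give $e(a,a')\le qe(0,a')+t_{a+1}e(a+1,a'+1)$. Since $e$ is bounded above and the chain stops, $e\le0$. The second inequality follows. For the third, use $\|x-Tx\|\le\|x-TU_2x\|+\|U_2x-x\|$.

(b) Let $z_kw(j)$ be the expected number of visits to $(0,j)$. For $s\ge k$, the second entry reaches $s+1$ with probability $\Lambda_{s+1}/\Lambda_k$. Decomposing this event at the last preceding visit to a pair $(0,j)$ gives
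$$\sum_{j=k}^sw(j)\Lambda_{s+1-j}=\Lambda_{s+1}.$$
Thus $\sum_jw(j)\le1$. Summing over $k\le s<L$ gives $\sum_{j<L}w(j)\ge1-\mu_k/\mu_L$.

With $\alpha<1/2$ from Lemma 2.1, we have $\mu_k/\mu_L\lesssim(k/L)^{1-\alpha}$. Hence $w$ is a probability, $EN_k=z_k$, and
$$\sum_jw(j)z_j^{r-1}\lesssim z_k^{r-1}\qquad(1\le r<1/\alpha).$$
The inequality $N^r\le r\sum_{i=1}^Ni^{r-1}$ and the Markov property give
$$EN_k^r\le rz_k\sum_jw(j)EN_j^{r-1}.$$
First take $r=2$. Then take $r=p\in(2,3)$ with $p\alpha<1$, using $EN_j^{p-1}\le(EN_j^2)^{(p-1)/2}$. □

**Lemma 2.4.** *Assume $(W_2)$ and $\operatorname{diam}C\le1$. Put $\delta(i,j)=\|x_i-x_j\|$ for $i,j\ge1$, and $\delta(i,j)=1$ if $\min(i,j)\le0$. For every $H\ge1$ there is an exchangeable pair $(\eta,\eta')$ of positive integer random variables, depending only on $H$ and the weights, such that*

$$\delta(i,j)\le E\,\delta(i-\eta,j-\eta')\qquad(i,j\ge1) \tag{2.3}$$

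*and*
$$E(\eta-\eta')^2\gtrsim H,\qquad E(\eta+\eta')^r\lesssim H^{r-1}\quad(r=1,2,p).$$
*Inequality (2.3) also holds for independent $\eta,\eta'$ taking the values $1,2$ with probabilities $t_1,h_1$.*

*Proof.* We may assume $i,j\ge2$. Iterating (2.2), and writing $x_l=U_1x_{l-1}$ at each visit to first entry $0$, we obtain

$$\|x_{i-1}-U_{a+1}x_{j-1}\|\le E\,\delta(i-1-N_a,j-1). \tag{2.4}$$

Let $k\ge1$ be minimal with $z_k\ge H$, and let $k'$ be minimal with $z_{k'}\ge2z_k$. Put $x=x_{i-1}$ and $x'=x_{j-1}$. We estimate $e_a=\|U_{a+1}x-U_{a+1}x'\|$ successively for $a=0,1,\dots$.

For $a\notin[k,k')$, use $e_a\le h_{a+1}\|x-x'\|+t_{a+1}e_{a+1}$. For $a\in[k,k')$, use instead
$$(1+h_{a+1})e_a\le h_{a+1}\|x-U_{a+1}x'\|+h_{a+1}\|U_{a+1}x-x'\|+t_{a+1}e_{a+1},$$
which also follows from (2.1), and then apply (2.4).

This gives (2.3) with the following pair. With total probability between $\Lambda_k/2$ and $\Lambda_k$, an index $a\in[k,k')$ is selected, and the pair is equally likely to be $(1+N_a,1)$ or $(1,1+N_a)$. Otherwise it is $(1,1)$. Since $z_a\asymp H$ on $[k,k')$, Lemma 2.3(b) gives the moment bounds.

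For the last assertion, put $v_i=TU_2x_{i-1}$. Then
$$x_i=t_1v_i+h_1t_1v_{i-1}+h_1^2x_{i-2},\qquad\|v_i-v_j\|\le\delta(i-1,j-1).$$
Match $(v_i,v_j)$, $(v_i,v_{j-1})$, $(v_{i-1},v_j)$ and $(x_{i-2},x_{j-2})$ with masses $t_1^2$, $h_1t_1$, $h_1t_1$ and $h_1^2$. □

Next we define the *renewal chain*. A state $(l,a)$ has an integer *counter* $l$, an *age* $a\ge0$, and a *height* $z_a$. With probability $t_{a+1}$ the chain moves to $(l,a+1)$. Otherwise it *renews*: it moves to $(l-G,1)$, where $P(G=j)=t_1h_1^{j-1}$ for $j\ge1$. It is *absorbed* when the counter becomes nonpositive. From $(n,0)$, the absorption time has the law of $S_n+1$.

In a *Markov coupling* of two copies, each copy has these transition probabilities given the joint past. The coupling *fails* if the two absorption times differ.

**Lemma 2.5** (cf. [7, Theorem 2.4]). *There are a pseudometric $\rho$ on the unabsorbed states, a nonexpansive self-mapping $T$ of $[0,1]^{\mathbb N}\subset\ell^\infty$, and a point $x_0$ with the following properties.*

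(a) *From any two states $s,s'$ there is a Markov coupling that fails with probability $\rho(s,s')$.*

(b) *If $\|x_n-Tx_n\|$ or $\|x_n-x_{n+1}\|$ is $O(1/n)$, then $(W_1)$ holds and $\rho_n:=\rho((n,1),(n+1,1))=O(1/n)$.*

*Proof.* Identify all absorbed states with one point $\partial$, kept at distance $1$ from every other state. The transition law $P_s$ then has finite support. Start with distance zero between unabsorbed states, and repeatedly replace the distance between $s$ and $s'$ by the optimal transport cost between $P_s$ and $P_{s'}$. These pseudometrics increase to a pseudometric $\rho\le1$, and $\rho(s,s')$ is the optimal $\rho$-cost between $P_s$ and $P_{s'}$.

Use optimal plans as joint transitions until the first absorption, sampling the values of nonpositive counters independently. Then $\rho$ is a bounded martingale whose final value is the indicator of failure. This proves (a).

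By linear programming duality, each optimal cost is attained by a $1$-Lipschitz function with values in $[0,1]$. Use these countably many functions, together with all functions $\rho(\cdot,s)$, as the coordinates of a mapping $v$ from the states into the cube. For $s\ne\partial$, put $u(s)=\sum_{s'}P_s(s')v(s')$. Then
$$\|v(s)-v(s')\|\le\rho(s,s')=\|u(s)-u(s')\|.$$
Thus $Tu(s)=v(s)$ defines a nonexpansive mapping. Extend it to the cube by coordinatewise Lipschitz extension and truncation.

Set $x_0=u(0,0):=v(\partial)$. The transition rule gives
$$u(n,a)=h_{a+1}u(n-1,0)+t_{a+1}Tu(n,a+1).$$
By uniqueness in (2.1), $u(n,a)=U_{a+1}x_{n-1}$ and $u(n,0)=x_n$. In particular, $\rho_n\le\|x_{n-1}-x_n\|$. The coordinate $\rho(\cdot,s)$ with $s=(n+1,0)$ gives
$$\|x_{n+1}-Tx_{n+1}\|\ge t_1\rho((n+1,1),s)+h_1t_1\rho((n,1),s)\ge h_1t_1\rho_n.$$
So either hypothesis in (b) gives $\rho_n=O(1/n)$. Finally, by (a) and (2.1),
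$$d_{TV}(S_n,S_{n+1})\le\|x_n-x_{n+1}\|\le h_1\|x_{n-1}-x_n\|+t_1\rho_n.$$
These quantities are therefore $O(1/n)$, and Lemma 2.2 gives $(W_1)$. □

Let $f$ vanish on $[0,z_1]$ and interpolate the values $f(z_a)=z_a\mu_{a-1}$, $a\ge1$, linearly. Put $m(H)=f(H)/H$.

**Lemma 2.6.** *From a state $(l,a)$ with $a\ge1$, the expected increments of $l+z_a$ and $f(z_a)$ are $0$ and $1$, respectively. The function $f$ is convex, $m$ is nondecreasing, and*

$$m(z')(z'-z)\le f(z')-f(z)\le2m(2z')(z'-z)\qquad(0<z\le z'). \tag{2.5}$$

*Under $(W_1)$, we have $f(z_a)\asymp a$ for $a\ge2$, and $m(2H)\ge2^cm(H)$ for some $c>0$.*

*Proof.* The increments follow from $t_{a+1}z_{a+1}=z_a$, $EG=z_1$ and $t_{a+1}f(z_{a+1})=f(z_a)+1$. The slope of $f$ on $[z_a,z_{a+1}]$ is
$$\mu_a+\Lambda_{a+1}/h_{a+1}=\mu_{a-1}+\Lambda_a/h_{a+1}.$$
The second expression at $a+1$ is at least the first expression at $a$, so $f$ is convex. Together with $f(0)=0$, this gives (2.5) and the monotonicity of $m$.

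Under $(W_1)$, we have $a-1\le f(z_a)\lesssim a$ and $h_{a+1}\mu_a\lesssim\Lambda_{a+1}$. So the slope is at least $(1+c)\mu_a=(1+c)m(z_{a+1})$ for some $c>0$. Now integrate $f'(H)\ge(1+c)f(H)/H$. □

## 3. Main Results

**Theorem 3.1.** *Let the weights satisfy (1.3), let $W$ be defined by (1.1) with $T_k=T$, and let $x_n=W^nx_0$.*

(a) *If $(W_2)$ holds, there is a constant $K$, depending only on the weights, such that*
$$\|x_n-Tx_n\|+\|x_n-x_{n+1}\|\le\frac{K\operatorname{diam}C}{n}\qquad(n\ge1)$$
*for every bounded closed convex subset $C$ of a Banach space, every nonexpansive $T:C\to C$, and every $x_0\in C$.*

(b) *If $(W_2)$ fails, there are a nonexpansive self-mapping $T$ of $[0,1]^{\mathbb N}\subset\ell^\infty$ and a point $x_0$ such that*
$$\sup_nn\|x_n-Tx_n\|=\sup_nn\|x_n-x_{n+1}\|=\infty.$$

*Proof of* (a). Assume $\operatorname{diam}C=1$. Take $p$ from Lemma 2.3 and fix $0<\gamma<(p-2)/2$. Put $\omega(r)=r-r^{1+\gamma}/2$ on $[0,1]$, and extend $\omega$ to $\mathbb R$ by its tangent lines at $0$ and $1$. This function is increasing, concave and $1$-Lipschitz. Define
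$$\Phi(i,j)=\omega\Big(\frac{|i-j|}{i+j}\Big)\quad(i,j\ge1),\qquad\Phi(i,j)=1\quad(\min(i,j)\le0).$$

We claim that there is $r_0\in(0,1/4]$ such that, whenever $i,j\ge1$ and $0<|i-j|/(i+j)\le r_0$, one of the pairs in Lemma 2.4 satisfies

$$E\,\Phi(i-\eta,j-\eta')\le\Phi(i,j). \tag{3.1}$$

Let $s=i+j$, $d=i-j>0$, $r=d/s\le1/4$, $Y=\eta'-\eta$ and $J=\eta+\eta'$. If $J\le s/4$, both new indices are positive, and the new ratio is at most $|d+Y|/s+2J(d+J)/s^2$. If $J>s/4$, then $\Phi\le1\le16J^2/s^2$. Since $\omega(|u|)\le\omega(u)+2u^-$, in both cases

$$\Phi(i-\eta,j-\eta')\le\omega\Big(r+\frac Ys\Big)+\frac{2(|Y|-d)^+}{s}+\frac{2rJ}{s}+\frac{16J^2}{s^2}. \tag{3.2}$$

We have $EY=0$ and $-\omega''\gtrsim r^{\gamma-1}$ on $(0,2r]$. Hence

$$\omega(r)-E\,\omega(r+Y/s)\gtrsim r^{\gamma-1}s^{-2}E[Y^2;|Y|\le d]. \tag{3.3}$$

If $d\sqrt r\ge1$, use the pair with $H=d\sqrt r$. Then $E[Y^2;|Y|>d]\lesssim Hr^{(p-2)/2}$. For small $r$ it follows that
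$$E[Y^2;|Y|\le d]\gtrsim d\sqrt r,\qquad E(|Y|-d)^+\lesssim r^{(p-1)/2},\qquad EJ\lesssim1,\qquad EJ^2\lesssim d.$$
If $d\sqrt r<1$, the pair with values in $\{1,2\}$ satisfies the same four estimates. By (3.2) and (3.3), there are $c,c'>0$ such that
$$E\,\Phi(i-\eta,j-\eta')-\Phi(i,j)\le\frac{-c\,r^{\gamma+1/2}+c'\big(r^{(p-1)/2}+r\big)}{s}.$$
This is negative for small $r$, which proves the claim.

Induction on $i+j$ now gives $\delta\le\Phi/\omega(r_0)$. Indeed, the inequality is immediate if an index is nonpositive, if $i=j$, or if the ratio exceeds $r_0$. In the remaining case it follows from (2.3) and (3.1). Therefore
$$\|x_n-x_{n+1}\|\le\frac1{(2n+1)\,\omega(r_0)},$$
and Lemma 2.3(a) completes the proof. □

*Proof of* (b). Take $T$ and $x_0$ from Lemma 2.5, and suppose that one of the two suprema is finite. Then $(W_1)$ holds and $\rho_n=O(1/n)$. We shall deduce $(W_2)$. The idea is that a coupling which fails so rarely must make a certain martingale fluctuate on many scales. Each scale forces it to overshoot zero, while its total overshoot is bounded.

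Let $n$ be a large power of $2$ and let $d=\lceil n^{3/4}\rceil$. Run the coupling $(l_i,a_i)$, $(l_i',a_i')$ of Lemma 2.5 from $(n+d,1)$ and $(n,1)$. By the triangle inequality for $\rho$, it fails with probability $\lesssim d/n$.

Write $\zeta_i=z_{a_i}$ and $\zeta'_i=z_{a'_i}$ for the heights, and $\overline\zeta_i$, $\underline\zeta_i$ for their maximum and minimum. Put
$$y_i=\zeta_i-\zeta_i',\qquad D_i=l_i-l_i'+y_i,\qquad b_i=f(\zeta_i)-f(\zeta_i'),$$
$$L_i=|l_i-l_i'|+|y_i|,\qquad L_i^*=\max_{j\le i}L_j.$$
Let $E_i$ denote conditional expectation at time $i$, and let $\Delta$ denote the increment from $i$ to $i+1$. By Lemma 2.6, $E_i\Delta D=E_i\Delta b=0$.

Let $r_i$ be the conditional probability that the older chain renews and the other does not. For equal ages, either choice of the older chain gives the same number. Put
$$\hat\zeta_i=z_{\min(a_i,a_i')+1},\qquad e_i=r_i\hat\zeta_i,\qquad A_i=r_if(\hat\zeta_i)=e_i\,m(\hat\zeta_i).$$
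If $a_i\ge a_i'$, then $b$ and $y$ become negative only when the first chain renews alone. Moreover, $E_i\Delta y=(h_{a_i+1}-h_{a'_i+1})/t_1\le0$. Together with the symmetric case, this gives

$$E_i\Delta(b^\pm)=A_i,\qquad E_i\Delta(y^\pm)\le e_i. \tag{3.4}$$

A *run* is the passage of one chain from age $1$ through its next renewal. Each chain has at most $2n$ runs, and a run exceeds height $H$ with probability at most $z_1/H$. Let $g_i$ be the sum of the two counter decrements at step $i$. Each run ends with a geometric decrement, so

$$E\sum_ig_i^2\lesssim n,\qquad E\Gamma\lesssim\sqrt n,\quad\text{where }\Gamma=\max_ig_i. \tag{3.5}$$

**Step 1. Removing large heights.** Put $H_*=Mn$, where $M$ is a large constant. Suppose that one chain has just renewed and the other has height at least $H_*/2$. We show that the conditional probability of failure is then at least $1/2$.

Let $k$ be minimal with $z_k\ge H_*/2$. With probability $1-O(1/M)$, all remaining runs of the renewed chain are shorter than $k$. The sum of their lengths, each truncated at $k$, has mean $\lesssim n\mu_k\lesssim k/M$. So this chain is absorbed within $k/\sqrt M$ steps with probability $1-O(M^{-1/2})$. The other chain renews during that time with probability at most $kh_k/\sqrt M=O(M^{-1/2})$. This proves the assertion for a large $M$, which we now fix.

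An *entry* is a time at which $\overline\zeta$ passes above $H_*$. A *split* occurs if the first renewal after an entry is made by only one chain. Stop at the first absorption or split, and call this time $\sigma$.

At an entry before $\sigma$, let $\pi$ be the conditional probability that the next renewal is a split in which the other chain has height at least $H_*/2$. By the preceding paragraph, $E\sum_{\rm entries}\pi\lesssim d/n$.

We claim that $\pi\gtrsim|y|/n$. Let $a\le a'$ be the two ages at the entry, and let $j$ be minimal with $h_j\le h_{a'}/2$. Lemma 2.1 gives $jh_{a'}\lesssim1$. Hence the older chain avoids renewal for $j$ steps with probability $\gtrsim1$. The corresponding probability for the younger chain is this probability multiplied by
$$\prod_{k=a+1}^{a'}\frac{t_k}{t_{k+j}}\le\Big(\frac{z_a}{z_{a'}}\Big)^{1/2},$$
where we used $t_{k+j}\ge1-h_k/2\ge\sqrt{t_k}$. The difference of the two probabilities is a lower bound for $\pi$. Since $z_{a'}\le H_*/t_1$, the claim follows.

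The conditional probability of any split after this entry is $\lesssim\pi$. Indeed, it equals $\pi$ if $\underline\zeta\ge H_*/2$, and otherwise the claim gives $\pi\gtrsim1$. Let $\mathcal B$ be the event that $\sigma$ is not a simultaneous absorption. We have proved

$$E\sum_{\text{entries}<\sigma}|y|\lesssim d,\qquad P(\mathcal B)\lesssim d/n. \tag{3.6}$$

Now contract each interval from an entry to the next renewal into one *exceptional* step. Set both ages equal to $1$ at its end. This alters the state only at a split, when we stop anyway. All other steps are *ordinary*; they start from $\overline\zeta\le H_*$ and satisfy the identities above.

We keep the same notation for the contracted process. It has finitely many possible states before $\sigma$, so $\sigma$ has exponential tails. This justifies the summations of conditional increments below.

**Step 2. Bounds for the whole path.** The expected number of entries is $\lesssim n/H_*\lesssim1$. By (3.6), the exceptional steps therefore satisfy $E\sum|\Delta D|\lesssim d$. Outside $\mathcal B$ we have $y_\sigma=0$ and $L_\sigma\le\Gamma$, while always $L_\sigma\lesssim n+\Gamma$. Thus $EL_\sigma\lesssim d$.

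On ordinary steps, $E_i\Delta(D^\pm)\ge0$. It follows that

$$E\sum_{i<\sigma\text{ ordinary}}E_i\Delta(D^\pm)\lesssim d, \tag{3.7}$$

and that $E|D_\theta|\lesssim d$ for every stopping time $\theta\le\sigma$. In particular, $P(\max|D_i|>Z)\lesssim d/Z$ for $Z>0$.

Outside $\mathcal B$ we also have $\max|y_i|\le2\max|D_i|+\Gamma$. To see this, let $i$ maximize $|y_i|$, say with $y_i>0$, and let $j>i$ be the time just after the next renewal. If only the second chain renewed, then $y_j>y_i$, which is impossible. So $y_j\le0$, and $y_i\le|D_j-D_i|+\Gamma$. We conclude that

$$P\big(\mathcal B\cup\{L^*_\sigma>Z\}\big)\lesssim d/Z\qquad(0<Z\le n). \tag{3.8}$$

**Step 3. An upper bound for the $A_i$.** With $K_0=4/t_1$, we prove

$$E\sum_{i<\sigma\text{ ordinary}}\frac{A_i}{m\big(K_0(L_i^*+\overline\zeta_i)\big)}\lesssim d. \tag{3.9}$$

We treat the steps with $D_i\ge0$. The others are treated by interchanging the chains.

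Whenever an ordinary step starts at a time $i_0$ with $D_{i_0}\ge0$ and no episode is in progress, begin an *episode* and put
$$H=2\big((l_{i_0}-l'_{i_0})^++z_1\big).$$
End the episode as soon as one of the following happens:

- the second chain renews;
- the first chain alone renews in a step starting from $\zeta'_i>H$, which we call a *crossing*;
- an entry or the time $\sigma$ is reached.

During the episode and at its end, put
$$\Psi_i=\begin{cases}b_i^-/\big(2m(2H/t_1)\big),&\zeta_i'\le H,\\ y_i^-,&\zeta_i'>H,\end{cases}$$
except that the final value after a crossing is $\Psi=\zeta'$.

If $\zeta_i'\le H$, then $\zeta'_{i+1}\le H/t_1$. So (2.5) and (3.4) give $E_i\Delta\Psi\ge A_i/(2m(2H/t_1))$.

If $\zeta_i'>H$, then $\Psi_{i+1}=(Y'-Y)^+$, where $Y$ and $Y'$ are the new heights, each replaced by $0$ if its chain renews. Here $E_iY=\zeta_i$ and $E_iY'=\zeta_i'$, and their order is reversed only when the older chain renews alone. Hence $E_i\Delta\Psi=e_i$.

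Since $H\le2(L_i^*+\overline\zeta_i)$, in both cases $2E_i\Delta\Psi$ is at least the summand in (3.9).

The difference $l_i-l_i'$ cannot increase until the second chain renews. After a crossing, therefore, $D\le H/2-\zeta'\le-\zeta'/2$, so that $\Psi\le2D^-$. At any other ending, either $\Psi=0$, or the time is an entry or $\sigma$ and $\Psi\le|y|$.

Episodes consist of disjoint ordinary steps and start with $D^-=0$. So (3.7) bounds the expected sum of their final values of $D^-$. With (3.6) and $EL_\sigma\lesssim d$, the expected sum of the final values of $\Psi$ is $\lesssim d$. The initial values are nonnegative, and (3.9) follows.

**Step 4. The $A_i$ control the fluctuations of $y$.** Let $R$ be large and $\varepsilon$ small, both powers of $2$, with $8R\varepsilon\le1$ and $8\varepsilon^2\le t_1$. They will be fixed in Step 5, and until then no implied constant depends on them. For a power of two $Z\in[d,\varepsilon n]$, put
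$$Z'=4RZ,\qquad\theta=\sigma\wedge\min\{i:L_i>RZ\},\qquad\mathcal A(Z)=E\sum_{i<\theta,\ \overline\zeta_i\le2Z'}A_i.$$
All steps in this sum are ordinary. They include every step $i<\theta$ at which either height is at most $Z'$.

Let $k\ge2$ and $z_{k-1}\le Z'$. The quantity $b^+$ vanishes initially and after each renewal of the first chain. Telescoping along its runs gives
$$\sum_{i\le\theta}b_i^+1_{\{a_i=k\}}\le\sum_{i<\theta,\ a_i<k}\Delta(b^+).$$
By (3.4) and (2.5),

$$E\sum_{i\le\theta}y_i^+1_{\{a_i=k\}}\le\frac{\mathcal A(Z)}{m(z_k)}. \tag{3.10}$$

The same holds with the chains interchanged.

Put $V(H)=H/m(H)$ for $H>z_1$. We claim that

$$E\sum_{i<\theta,\ H/2<\overline\zeta_i\le H}(\Delta y)^2\lesssim V(H/4)\,\mathcal A(Z)\qquad(8z_1\le H\le Z'). \tag{3.11}$$

Let $\sum'$ denote summation over the steps $i<\theta$ with $H/2<\zeta_i\le H$. Put $H'=H/t_1$ and $\chi(u)=2H'u-u^2$. Before and after each such step, $0\le y^+\le H'$. By (3.4),
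$$E_i\Delta\chi(y^+)\le2H'e_i-E_i\big(\Delta(y^+)\big)^2.$$
If $y_i\ge0$, we also have $E_i(y^-_{i+1})^2\le H'e_i$. Every passage of the first chain through $(H/2,H]$ begins at the same age, and $0\le\chi(y^+)\le2H'y^+$. Summing over these passages and using (3.10), we get
$$E{\sum}'(\Delta y)^21_{\{y_i\ge0\}}\lesssim H\Big(\frac{\mathcal A(Z)}{m(H/2)}+E{\sum}'e_i\Big).$$

If $\underline\zeta_i\ge H/4$, then $e_i\le A_i/m(H/4)$. Otherwise $y_i\ge H/4$, and $e_i\le h_{a_i+1}H'\lesssim h_{a_i+1}y_i^+$. The sum of $h_{k+1}$ over the ages with $H/2<z_k\le H$ is at most $\log(2/t_1)$. Another use of (3.10) gives $E\sum'e_i\lesssim\mathcal A(Z)/m(H/4)$. Adding the symmetric estimate proves (3.11).

**Step 5. A lower bound at each scale.** Let $\psi$ be the even function with $\psi(0)=0$ whose derivative is $1$ on $(0,Z]$, decreases linearly to $0$ on $[Z,2Z]$, and vanishes afterwards. Thus $0\le\psi(u)\le\min(|u|,2Z)$ and $\psi(D_0)=d$. The function $|u|-\psi(u)$ vanishes on $[-Z,Z]$ and has a $1/Z$-Lipschitz derivative. So, on ordinary steps,

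$$-E_i\Delta\psi(D)\le\frac{E_iQ_i}{Z},\qquad Q_i:=(\Delta D)^21_{\{\max(|D_i|,|D_{i+1}|)>Z\}}. \tag{3.12}$$

Let $\mathcal E=\mathcal B\cup\{L^*_\sigma>RZ\}$. By (3.8), $P(\mathcal E)\lesssim d/(RZ)$. Moreover, $E\psi(D_\theta)\le2ZP(\mathcal E)+E\Gamma$.

Consider a maximal interval of times $i<\theta$ with $\overline\zeta_i>Z'$. Both heights exceed $3RZ$ there, so a renewal of only one chain brings us to time $\theta$ on the event $\mathcal E$. Thus there are two possibilities.

- The interval ends with a joint renewal. The total change of $D$ over it is then at most the initial value of $|y|$ plus the final $g_i$.
- The interval ends at $\theta$ on the event $\mathcal E$. The change of $\psi(D)$ is then at most $2Z$.

The expected number of these intervals is $\lesssim n/Z$, and so is the expected sum of the final $g_i$. By (3.10), the expected sum of the initial values of $|y|$ is at most $2\mathcal A(Z)/m(Z')$.

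Now sum $\Delta\psi(D)$ up to $\theta$, using (3.12) outside these intervals. Both $n/Z$ and $E\Gamma$ are $o(d)$. Fixing $R$ sufficiently large, we obtain, for large $n$,

$$\frac{3d}4\le\frac1ZE\sum_{i<\theta,\ \overline\zeta_i\le Z'}Q_i+\frac{2\mathcal A(Z)}{m(Z')}. \tag{3.13}$$

Put $H_0=\varepsilon Z^2/n$, so that $\varepsilon\sqrt n\le H_0\le\varepsilon^2Z$. Consider first the steps with $\overline\zeta_i\le H_0$. They have $|\Delta y|\le2H_0/t_1\le Z/4$. Hence $Q_i\le4g_i^2$ when $|D_i|\le Z/2$.

The probability that $|D|$ ever exceeds $Z/2$ is $\lesssim d/Z$. In one run, the squared height increments from heights at most $H_0$ add up to at most twice the square of the maximum height truncated at $H_0/t_1$. For a new run this has mean $\lesssim H_0$. For a run already in progress it is $\lesssim H_0^2\le nH_0$.

Condition at the first time when $|D|>Z/2$, and use $Q_i\le2g_i^2+2(\Delta y)^2$ and (3.5). The steps with $\overline\zeta_i\le H_0$ then contribute to the right side of (3.13) at most a constant times
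$$\frac nZ+\frac dZ\cdot\frac{nH_0}{Z}=\frac nZ+\varepsilon d.$$
Fix $\varepsilon$ so that this contribution is at most $d/4$ for large $n$. For the remaining steps, use the same bound on $Q_i$ together with (3.5) and (3.11). We arrive at

$$d\lesssim\frac{\mathcal A(Z)}Z\sum_{H_0/2\le H\le Z'}V(H), \tag{3.14}$$

where $H$ runs over powers of $2$. For large $n$, this holds uniformly for all powers of two $Z\in[d,\varepsilon n]$.

**Step 6. Summing over the scales.** Let $K_1\ge9RK_0$ be a power of $2$. Every step counted in $\mathcal A(Z)$ has $L_i^*+\overline\zeta_i\le9RZ$. By Lemma 2.6, $m$ grows at least geometrically along the powers of $2$. So (3.9) gives
$$\sum_Z\frac{\mathcal A(Z)}{m(K_1Z)}\lesssim d.$$

Insert (3.14), and write $Z=\varepsilon n2^{-j}$, $2^I=K_1\varepsilon n$ and $2^q=2K_1/\varepsilon^2$. We obtain a constant $K_2$ such that, for every $J$ and all sufficiently large $I$,

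$$\sum_{j=0}^J\frac{V(2^{I-j})}{\sum_{k=j}^{2j+q}V(2^{I-k})}\le K_2. \tag{3.15}$$

Since $m$ is nondecreasing, we also have $V(H/2)\ge V(H)/2$ for $H>2z_1$.

We claim that there is $J_0$ such that, for every large $I$, some $1\le j\le J_0$ satisfies $V(2^{I-j})\ge2V(2^I)$. Otherwise, along a sequence $I\to\infty$, all the ratios $V(2^{I-j})/V(2^I)$ converge to numbers $c_j\in[2^{-j},2]$. By (3.15),
$$\sum_{j\ge0}\frac{c_j}{c_j+\cdots+c_{2j+q}}<\infty.$$
Put $j_\nu=q(2^\nu-1)$ and $B_\nu=\sum_{j_\nu\le j<j_{\nu+1}}c_j$. Since $j<j_{\nu+1}$ implies $2j+q<j_{\nu+2}$, we get $\sum_\nu B_\nu/(B_\nu+B_{\nu+1})<\infty$. Hence $B_{\nu+1}/B_\nu\to\infty$. This contradicts $0<B_\nu\le q2^{\nu+1}$ and proves the claim.

Iterating the claim and using $V(H/2)\ge V(H)/2$, we obtain $V(2^I)\lesssim2^{-(I-I')/J_0}V(2^{I'})$ for all large $I'\le I$. Since $V(H)=H^2/f(H)$ and $f$ is nondecreasing,
$$f(H)/f(H')\gtrsim(H/H')^{2+1/J_0}$$
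for all large $H'\le H$. Finally, $f(z_k)\asymp k$ gives $z_k/z_j\lesssim(k/j)^\alpha$ with $\alpha=(2+1/J_0)^{-1}<1/2$. By Lemma 2.1, $(W_2)$ holds. □

For affine mappings the criterion is different.

**Theorem 3.2.** *Assume (1.3). Then $\|x_n-x_{n+1}\|=O(1/n)$ for every affine nonexpansive self-mapping of a bounded closed convex subset of a Banach space, and every starting point, if and only if $(W_1)$ holds. No weights satisfying (1.3) give $\|x_n-x_{n+1}\|=o(1/n)$ for all such mappings.*

*Proof.* For affine $T$ we have $x_n=E\,T^{S_n}x_0$, so $\|x_n-x_{n+1}\|\le d_{TV}(S_n,S_{n+1})\operatorname{diam}C$. Equality holds for the right shift on the probability vectors in $\ell^1$, started at the first unit vector. Lemma 2.2 gives the criterion.

For large $n$, choose $s\in(0,1)$ with $Es^\xi=n/(n+1)$. Then
$$d_{TV}(S_n,S_{n+1})\ge Es^{S_n}-Es^{S_{n+1}}\ge\frac1{e(n+1)}.\qquad\square$$

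For $t_k=1-\alpha/k$ we have $\Lambda_k\asymp k^{-\alpha}$, and $TW=I-(I-T)^\alpha$ when $T$ is linear. Theorems 3.1 and 3.2 give the following threshold.

**Corollary 3.3.** *Let $t_k=1-\alpha/k$ with $0<\alpha<1$. On bounded closed convex subsets of Banach spaces, $\|W^{n+1}x-W^nx\|=O(1/n)$ holds for all affine nonexpansive self-mappings. It holds for all nonexpansive self-mappings if and only if $\alpha<1/2$.*

In Hilbert spaces, $(W_2)$ also lets the single residual of $W$ control countably many residuals linearly.

**Corollary 3.4.** *Let $C$ be a closed convex subset of a real Hilbert space, and let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$ with $\Omega=\bigcap_iF(T_i)\ne\emptyset$. Let $W$ be generated by the single mapping $T=\sum_i2^{-i}T_i$, with weights satisfying (1.3) and $(W_2)$. Then*

$$\operatorname{res}(x):=\Big(\sum_i2^{-i}\|x-T_ix\|^2\Big)^{1/2}\lesssim\|x-Wx\|\qquad(x\in C). \tag{3.16}$$

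*Put $x_n=W^nx_0$, $w_0=x_0$ and $w_n=(x_0+nWw_{n-1})/(n+1)$. Then*
$$\operatorname{res}(x_n)+\operatorname{res}(w_n)\lesssim\operatorname{dist}(x_0,\Omega)/n,$$
*and $w_n$ converges strongly to $P_\Omega x_0$.*

*Proof.* Each $I-T_i$ is $\frac12$-inverse-strongly monotone. Summing these inequalities gives

$$|\operatorname{res}(u)-\operatorname{res}(u')|^2\le2\|(I-T)u-(I-T)u'\|\,\|u-u'\|. \tag{3.17}$$

Put $\varepsilon=\|x-Wx\|$ and $u_k=U_kx$, and take $\alpha<1/2$ from Lemma 2.1. By Lemma 2.3(a),
$$\|u_k-x\|\le\varepsilon z_{k-1}\lesssim\varepsilon k^\alpha,\qquad\|u_k-u_{k+1}\|\le\varepsilon h_kz_k.$$
Since $u_k-Tu_{k+1}=(h_k/t_k)(x-u_k)$, we get $\|u_k-Tu_k\|\le2\varepsilon h_kz_k\lesssim\varepsilon k^{\alpha-1}$. Thus (3.17) gives
$$|\operatorname{res}(u_k)-\operatorname{res}(u_{2k})|\lesssim\varepsilon k^{\alpha-1/2}.$$

The sequence $(u_k)$ is bounded, so (3.17) with $u'\in\Omega$ gives $\operatorname{res}(u_k)\to0$. Also $|\operatorname{res}(x)-\operatorname{res}(u_1)|\le2\varepsilon$. Summing over $k=1,2,4,\dots$ proves (3.16). In particular, $F(W)=\Omega$.

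The bound for $x_n$ follows from Theorem 3.1(a). For a nonexpansive $W$ with a fixed point in a Hilbert space, the sequence $w_n$ converges strongly to $P_{F(W)}x_0$ [18] and satisfies $\|w_n-Ww_n\|\le2\operatorname{dist}(x_0,F(W))/(n+1)$ [9]. Together with (3.16), this proves the remaining assertions. □

Corollary 3.4 covers the problem of [3] under the hypotheses of that paper. Include in the family the resolvent of the mixed equilibrium problem and a nonexpansive projected step $P_C(I-\lambda A)$ with $\lambda>0$. Their fixed point sets are the solution sets of the equilibrium problem and of the variational inequality.

Estimate (3.16) has no analogue for $t_k\le b<1$. In the plane, let $T_1$ be the rotation through an angle $\vartheta$, and let every other $T_i$ be the rotation through $-\vartheta$. For a unit vector $x$ and $\vartheta\to0$, we then have $\operatorname{res}(x)\asymp\vartheta$, whereas $\|x-Wx\|=O(\vartheta^2)$.

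## References

[1] P. K. F. Kuhfittig, "Common fixed points of nonexpansive mappings by iteration," *Pacific Journal of Mathematics*, vol. 97, pp. 137–139, 1981.

[2] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[3] J. Joomwong, "Strong convergence for mixed equilibrium problems of infinitely nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2010, Article ID 756492, 2010.

[4] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable W-mapping systems," arXiv:2612.42517.

[5] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 51–81, Marcel Dekker, 1996.

[6] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

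[7] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," *Israel Journal of Mathematics*, vol. 227, pp. 163–188, 2018.

[8] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[9] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[10] N. Dungey, "Subordinated discrete semigroups of operators," *Transactions of the American Mathematical Society*, vol. 363, pp. 1721–1741, 2011.

[11] A. Gomilko and Yu. Tomilov, "On discrete subordination of power bounded and Ritt operators," arXiv:1504.00563.

[12] C. Cuny, "On the Ritt property and weak type maximal inequalities for convolution powers on $\ell^1(\mathbb Z)$," arXiv:1601.05618.

[13] E. I. Poffald and S. Reich, "An incomplete Cauchy problem," *Journal of Mathematical Analysis and Applications*, vol. 113, pp. 514–543, 1986.

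[14] D. Hauer, Y. He, and D. Liu, "Fractional powers of monotone operators in Hilbert spaces," *Advanced Nonlinear Studies*, vol. 19, pp. 717–755, 2019.

[15] F. Cipriani and G. Grillo, "Hypercontractivity, Nash inequalities, and subordination for classes of nonlinear semigroups," arXiv:0704.3527.

[16] H. Ishii and P.-L. Lions, "Viscosity solutions of fully nonlinear second-order elliptic partial differential equations," *Journal of Differential Equations*, vol. 83, pp. 26–78, 1990.

[17] S. Banerjee and W. S. Kendall, "Coupling the Kolmogorov diffusion: maximality and efficiency considerations," *Advances in Applied Probability*, vol. 48(A), pp. 15–35, 2016.

[18] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.
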